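\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\subheading}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Ima}{Im}

\title{Inapproximability of Sparse Cell Complexes for Edge Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flows observed on the edges of a graph can be compressed by attaching a few 2-cells to the graph and approximating the data by circulations around them.
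Hoppe and Schaub proved that choosing these cells optimally is NP-hard.
We show that even very coarse approximations are hard to find.
For a single flow on an $N$-node graph of maximum degree three, it is NP-hard to tell whether two cells represent the flow exactly, or any prescribed constant number of cells misses almost all of it.
Thus the loss has no finite approximation ratio for any budget of at least two cells.
For a budget of one cell, we show that the best possible ratio is $N^{1/2}$, up to an arbitrarily small change of the exponent.
We also prove that the number of cells needed to reach a given loss cannot be approximated within any power of $\log N$ unless $\mathrm{P}=\mathrm{NP}$, even on series-parallel graphs on which one cell suffices.
This factor becomes almost polynomial if NP has no quasi-polynomial algorithms, and polynomial under the Projection Games Conjecture.
\end{abstract}

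\section{Introduction}

Road traffic, payments and data packets are all recorded as flows along the edges of a network.
To interpret such data, one would like to describe its circulating part by a small number of cycles.
Topological signal processing makes this idea precise: the cycles become the 2-cells of a cell complex, and the Hodge decomposition separates the curl flow that they explain from a harmonic remainder~\cite{lim,barbarossa,roddenberry}.

In most applications the cells are not known and have to be inferred from the flows.
Hoppe and Schaub~\cite{hoppe} formalized this task as flow representation learning, proved that its decision variant is NP-hard, and proposed a greedy heuristic.
Their reduction uses $l$ cells and $2l+1$ flows for a formula with $l$ variables, and it concerns exact optimization.
It therefore leaves open whether the problem becomes tractable with few cells, with few flows, or on simple classes of graphs.
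It also leaves open whether an efficient algorithm can come close to the optimum, perhaps by spending additional cells.

In this paper we answer these questions in the negative. With $N$ denoting the number of nodes, we contribute the following.
\begin{itemize}
\item We strengthen NP-hardness to a gap between zero loss and almost the largest possible loss. The gap holds for two cells, one $\{0,1\}$-valued flow and maximum degree three, and it survives any constant number of additional cells (Theorem~\ref{thm:gap}).
\item We determine how well the loss can be approximated for every fixed budget. For one cell, the ratio $\sqrt{2N+1}$ is achievable and $N^{1/2-\gamma}$ is NP-hard for every $\gamma>0$. For two or more cells, every finite ratio is NP-hard (Corollary~\ref{cor:loss}).
\item We show that the number of cells cannot be approximated within $(\log N)^c$ for any constant $c$ unless $\mathrm{P}=\mathrm{NP}$, even if the graph is series-parallel and the optimum is one. Under stronger hypotheses the factor rises to $2^{(\log N)^{1-\gamma}}$ and to $N^{\Omega(1)}$ (Theorem~\ref{thm:sp}).
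\end{itemize}

\subsection{Related work}

\subheading{Cell inference.}
The closest result to ours is the NP-hardness theorem of~\cite{hoppe}, from which we borrow the use of long paths as weights.
Spreuer, Hoppe and Schaub~\cite{spreuer} later gave a faster heuristic based on matrix factorization.
Our algorithm for one cell is their deterministic rounding rule, applied to the row norms of the data.
We know of no earlier approximation guarantee or inapproximability result for cell selection.

\subheading{Sparse regression and sparse PCA.}
Sparse regression is NP-hard~\cite{natarajan}, and Foster, Karloff and Thaler~\cite{foster} proved hardness when both sparsity and error are relaxed.
Those reductions are free to design the dictionary.
In our setting every cycle of the graph is an atom, whether or not the reduction intends it.
Selecting one cell for many flows also resembles sparse PCA~\cite{chan}, especially the variant supported on a path of a directed acyclic graph~\cite{asteris}.
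We additionally have to control the linear span of many cycles.

\subheading{Long cycles and flow decomposition.}
The graphs behind Theorem~\ref{thm:gap} follow the hardness proofs for longest paths.
A constant gap for Hamiltonicity goes back to Papadimitriou and Yannakakis~\cite{py}.
Karger, Motwani and Ramkumar~\cite{kmr} amplified it by substituting a graph into its own edges, and Bazgan, Santha and Tuza~\cite{bst} treated cubic graphs.
We need a version that prescribes the direction in which edges are traversed, so we include a proof.
Its gadgets adapt the textbook reduction to directed Hamiltonian paths~\cite{sipser} and the exclusive-or ladder of~\cite{gjt}.
That negative coefficients can shorten a flow decomposition was shown by C\'aceres et al.~\cite{caceres}.

\subheading{Projection games.}
Theorem~\ref{thm:sp} rests on the hardness of projection games~\cite{raz,mr,ds}.
Dinur and Steurer~\cite{ds} relate such games to Rayleigh quotients through their collision value.
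They also point out that a large quotient may yield only a partial labeling, and they combine partial labelings by correlated sampling.
We use their viewpoint, but obtain the partial labelings from repeated calls to a cell selection algorithm.

\subsection{Outline}
Section~\ref{sec:background} fixes notation and states the results we cite, and Section~\ref{sec:problem} recalls the optimization problems.
Section~\ref{sec:approach} describes the algorithm for one cell.
Section~\ref{sec:theory} contains our theorems, with sketches of the two reductions.
The complete hardness proofs are in Appendices~\ref{app:gap} and~\ref{app:sp}.

\section{Background and Preliminaries}
\label{sec:background}

All graphs that carry flows are simple and undirected, and all cycles are simple.
Logarithms are binary, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

\subheading{Cell complexes.}
Let $\G$ be a graph with $N$ nodes and $E$ edges, each edge having a reference orientation, and let $\B_1$ be its incidence matrix.
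A \emph{cell} $\theta$ is an oriented cycle of $\G$.
Its boundary vector $\bb_\theta\in\{0,\pm1\}^E$ records which edges it traverses and in which direction.
A \emph{cell complex} $\CC$ on $\G$ is given by a set $\CC_2$ of cells, whose boundary vectors are the columns of $\B_2$.

\subheading{Flows and the Hodge decomposition.}
A flow $\f\in\mathbb{R}^E$ is \emph{gradient-free} if $\B_1\f=0$.
Let $\Pi_\CC$ be the orthogonal projection onto $\Ima\B_2$.
A gradient-free flow splits into the curl part $\Pi_\CC\f$ and the harmonic part $\f-\Pi_\CC\f$.

\subheading{Satisfiability.}
A \emph{3CNF-5 formula} has exactly three distinct variables in each clause and exactly five occurrences of each variable.
We use the following form of the PCP theorem~\cite{feige}.
\begin{itemize}
\item[(F1)] There is a constant $\eta_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.
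\end{itemize}
We call formulas of the second kind \emph{far from satisfiable}.
For inputs of length $x$, we write $\mathrm{QP}=\bigcup_c\mathrm{DTIME}(2^{(\log x)^c})$ and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{x^\delta})$.

\subheading{Projection games.}
A \emph{projection game}, or Label Cover instance, consists of a bipartite multigraph $(U,V,\mathcal{E})$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge.
A labeling $\alpha:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\alpha(u))=\alpha(v)$.
Its \emph{value} is the fraction of satisfied edges, and the value of the game is the maximum over all labelings.
The \emph{size} of the game is $Q=\max\{2,|U|,|V|,|\mathcal{E}|,|\Sigma|\}$.
\begin{itemize}
\item[(F2)] For every $c>0$, it is NP-hard to distinguish games of value $1$ from games of value at most $(\log Q)^{-c}$ \cite[Corollary~1.4]{ds}, building on~\cite{mr}.
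\item[(F3)] The $d$-fold parallel repetition of a game has $d$-tuples as nodes, edges and labels, with the maps applied coordinatewise. It preserves value $1$, and it turns value at most $1-\zeta$ into value at most $(1-\zeta^2/16)^d$ \cite[Corollary~1.2]{ds}; see also~\cite{raz,rao}.
\end{itemize}
The \emph{Projection Games Conjecture}~\cite{moshkovitz} implies that (F2) holds with $Q^{-\beta}$ in place of $(\log Q)^{-c}$, for some constant $\beta>0$.
We use only this consequence, and only in Theorem~\ref{thm:sp}(d).

\section{Problem Formulation}
\label{sec:problem}

We follow~\cite{hoppe}.
The input is a graph $\G$ and a rational matrix $\F=[\f_1,\dots,\f_s]$ of gradient-free flows.
The loss of a complex is the norm of the harmonic part,
\begin{equation}\label{eq:loss}
\loss(\CC,\F)=\|\F-\Pi_\CC\F\|=\min_{\mathbf{X}}\|\F-\B_2\mathbf{X}\|.
\end{equation}
It is convenient to also name the explained energy,
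\begin{equation}
\gain(\CC,\F)=\|\Pi_\CC\F\|^2=\|\F\|^2-\loss(\CC,\F)^2.
\end{equation}
One may prescribe the accuracy and minimize the number of cells,
\begin{equation}\label{P1}\tag{$\mathscr{P}_1$}
\min_\CC|\CC_2|\qquad\text{s.t.}\qquad\loss(\CC,\F)<\varepsilon,
\end{equation}
or prescribe a budget and minimize the loss,
\begin{equation}\label{P2}\tag{$\mathscr{P}_2$}
\min_\CC\loss(\CC,\F)\qquad\text{s.t.}\qquad|\CC_2|\le n.
\end{equation}
The decision variant $\mathrm{DCS}(\G,\F,n,\varepsilon)$ asks whether one complex meets both constraints.
Theorem~1 of~\cite{hoppe} states that DCS is NP-hard.
An approximation algorithm with ratio $R$ runs in polynomial time and returns a feasible complex whose objective is at most $R$ times the optimum.

\section{Algorithmic Approach}
\label{sec:approach}

For a budget of one cell, a very simple method turns out to be essentially optimal.
Let $\F_e$ denote the row of $\F$ that belongs to the edge $e$.

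\subheading{First-cycle rule.}
Sort the edges by decreasing $\|\F_e\|$, breaking ties arbitrarily.
Insert them in this order into the edgeless graph on the same nodes, and return the first cycle that appears.
If $\G$ is a forest, return no cell.

\medskip
With a union-find structure, the rule takes $O(N+Es+E\log E)$ arithmetic operations.
We analyze its loss in Section~\ref{sec:guarantee}.

\section{Theoretical Considerations}
\label{sec:theory}

\subsection{Hardness of Approximating the Loss}

\begin{theorem}\label{thm:gap}
Fix $\gamma\in(0,1/2)$ and let $K=K(N)\ge2$.
Given a connected graph of maximum degree three and one nonzero gradient-free flow $\f\in\{0,1\}^E$, consider the task of distinguishing the following cases.
\begin{description}
\item[Yes:] Some two cells have loss $0$, and some single cell has loss at most $N^{-1/2+\gamma}\|\f\|$.
\item[No:] Every complex with at most $K$ cells has loss at least $(1-1/K)\|\f\|$.
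\end{description}
\begin{enumerate}
\item[(a)] For every constant $K$, the task is NP-hard.
\item[(b)] For $K=2^{(\log N)^{1-\gamma}}$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$.
\item[(c)] For $K=N^{o(1/\log\log N)}$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{enumerate}
\end{theorem}

In particular, DCS is NP-hard already for $n=s=1$.
We outline the argument here and give the details in Appendix~\ref{app:gap}.

From a formula we build a graph with many marked edges.
If the formula is satisfiable, one cycle traverses all of them in prescribed directions.
If it is far from satisfiable, every cycle contains only a tiny fraction of them.
We replace each marked edge by a ring with a long side and a short side, and let one unit of flow circulate in every ring.
In the first case, the cycle through all long sides almost equals the flow, and subtracting the cycle through all short sides gives the flow exactly.
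In the second case, few cells leave almost all rings untouched.

\subsection{Hardness of Approximating the Number of Cells}

Theorem~\ref{thm:gap} already excludes every constant ratio for \eqref{P1} unless $\mathrm{P}=\mathrm{NP}$.
It does so through the difficulty of finding long cycles, which disappears on graphs of bounded treewidth.
Several flows create a second source of hardness.
It gives larger factors, and it is present at treewidth two, the smallest treewidth at which a graph has any cycle.

\begin{theorem}\label{thm:sp}
Consider the instances of \eqref{P1} in which $\G$ is series-parallel with maximum degree three, the entries of $\F$ lie in $\{0,\dots,N\}$, and the optimum is one cell.
Suppose that a polynomial-time algorithm returns, on each such instance, a feasible complex with at most $K(N)$ cells, where $K$ is nondecreasing.
Then, given a projection game of size $Q$ and value $1$, one can find in polynomial time a labeling of value
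\begin{equation}\label{eq:transfer}
\Omega\!\left(\frac{1}{K(8Q^3)^4\,(\log Q)^{10}}\right).
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(a)] If $K=(\log N)^c$ for some constant $c$, then $\mathrm{P}=\mathrm{NP}$.
\item[(b)] If $K=2^{(\log N)^{1-\gamma}}$ for some $\gamma\in(0,1/2)$, then $\mathrm{NP}\subseteq\mathrm{QP}$.
\item[(c)] If $K=N^{o(1/\log\log N)}$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\item[(d)] Under the Projection Games Conjecture, there is $c>0$ such that $K=N^c$ implies $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sp}.
Each left node of the game becomes a ladder with one ring per label, and each label of a right node becomes a flow.
A satisfying labeling gives one cell that visits a ring in every ladder, and the contributions of these rings add up in the same flows.
To decode a solution with $K$ cells, we show that
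\begin{enumerate}
\item the cells meet at most $2K$ rings per ladder, which gives $2K$ candidate labelings, and
\item one of these labelings is noticeably consistent on a nonempty set of left nodes.
\end{enumerate}
This set can be small, because the span of the cells may contain vectors concentrated on a few ladders.
We therefore fix its labels, remove it, and call the algorithm again.
Unlike the reduction for Theorem~\ref{thm:gap}, this one is adaptive and uses the cells that the algorithm returns.

\subsection{Worst-case guarantee of the first-cycle rule}
\label{sec:guarantee}

\begin{proposition}\label{prop:alg}
For $n=1$, the first-cycle rule approximates \eqref{P2} within $\sqrt{2N+1}$, on every graph and for any number of flows.
If the optimal loss is below $\|\F\|/\sqrt{2N+1}$, the rule returns an optimal cell.
\end{proposition}

\begin{proof}
Assume that $\G$ has a cycle, as there is otherwise nothing to choose.
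Let $\theta$ be an optimal cell, $\mathbf{x}$ its optimal row of coefficients in \eqref{eq:loss}, and $\Lambda$ its squared loss. Then
\[
\Lambda=\sum_e\|\F_e-\bb_\theta(e)\mathbf{x}\|^2,
\qquad
\|\F\|^2=\Lambda+\|\bb_\theta\|^2\|\mathbf{x}\|^2\le\Lambda+N\|\mathbf{x}\|^2.
\]
If $\|\F\|^2\le(2N+1)\Lambda$, every output achieves the claimed ratio.
Otherwise $\|\mathbf{x}\|^2>2\Lambda$.
For $e\in\theta$ and $e'\notin\theta$, the triangle and Cauchy--Schwarz inequalities then give
\[
\|\F_e\|-\|\F_{e'}\|\ge\|\mathbf{x}\|-\|\F_e-\bb_\theta(e)\mathbf{x}\|-\|\F_{e'}\|\ge\|\mathbf{x}\|-\sqrt{2\Lambda}>0.
\]
So the edges of $\theta$ are inserted before all others, and the rule returns $\theta$.
\end{proof}

Both parts of the Yes case of Theorem~\ref{thm:gap} are therefore sharp.
The task becomes easy if one cell has zero loss, and also if the exponent $-1/2+\gamma$ is lowered to any constant below $-1/2$.

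\begin{corollary}\label{cor:loss}
Assume $\mathrm{P}\ne\mathrm{NP}$ and fix the budget $n$.
If $n=1$, then \eqref{P2} can be approximated within $\sqrt{2N+1}$, but not within $N^{1/2-\gamma}$ for any $\gamma\in(0,1/2)$.
If $n\ge2$, it cannot be approximated within any finite ratio, even one that depends on the input.
Both lower bounds hold for one flow and maximum degree three, and also when the algorithm may exceed the budget by any constant factor.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:alg}.
For the lower bounds, apply Theorem~\ref{thm:gap}(a) with $\gamma/2$ in place of $\gamma$, and with $K\ge2$ at least the number of cells that the algorithm may use.
On a Yes instance, the algorithm would return loss $0$ if $n\ge2$, and loss at most $N^{-\gamma/2}\|\f\|$ if $n=1$.
On a No instance, its loss is at least $\|\f\|/2$.
This separates the two cases for all large $N$.
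\end{proof}

\section{Conclusion}

We showed that cell selection remains hard when both the loss and the number of cells are relaxed substantially, and we determined the approximability of the loss for every fixed budget.
Guarantees for heuristics such as those of~\cite{hoppe,spreuer} will thus require assumptions on the input.
Bounded degree together with a single flow is not enough, and neither is bounded degree together with bounded treewidth.

Two questions remain.
Our polynomial lower bound for \eqref{P1} depends on the Projection Games Conjecture, and we do not know whether it follows from $\mathrm{P}\ne\mathrm{NP}$ alone.
By \eqref{eq:transfer}, stronger hardness results for satisfiable projection games carry over directly.
Moreover, neither reduction covers the case in which the treewidth and the number of flows are both bounded, so this case is a natural target for algorithms.

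\appendix

\section{Hardness Proof for a Single Flow}
\label{app:gap}

A \emph{marked graph} is a connected graph $H$ of maximum degree three, with two non-adjacent terminals $a,z$ of degree two and a set of marked edges, each of which is assigned a direction.
A \emph{tour} is a simple path from $a$ to $z$ that traverses every marked edge in its direction.
Other paths and cycles may use marked edges in either direction.
We write $H^+$ for $H$ together with the unmarked edge $az$.

\subsection{From formulas to marked graphs}

\begin{lemma}\label{lem:base}
Let $\eta=\eta_0/60$.
From a 3CNF-5 formula one can construct in polynomial time a marked graph $H$ with $M\ge16$ marked edges and at most $3M$ nodes, such that:
\begin{enumerate}
\item if the formula is satisfiable, then $H$ has a tour;
\item if it is far from satisfiable, then every cycle of $H^+$ contains at most $(1-\eta)M$ marked edges.
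\end{enumerate}
\end{lemma}

\begin{proof}
Let the formula have $\nu\ge3$ variables and $\mu=5\nu/3$ clauses.

\emph{Variables.}
For each variable $x_i$, create 18 disjoint marked edges $p_j\to q_j$, $0\le j\le17$, called its \emph{rungs}.
For $1\le j\le17$, \emph{gap} $j$ consists of the \emph{forward link} $q_{j-1}p_j$ and the \emph{backward link} $q_jp_{j-1}$.
Add a node $a_i$ adjacent to $p_0$ and $p_{17}$, and a node $z_i$ adjacent to $q_0$ and $q_{17}$.
Join $z_i$ to $a_{i+1}$ for $i<\nu$, and take $a_1$ and $z_\nu$ as terminals.
Each of the routes
\[
a_i,p_0,q_0,p_1,q_1,\dots,p_{17},q_{17},z_i
\qquad\text{and}\qquad
a_i,p_{17},q_{17},p_{16},q_{16},\dots,p_0,q_0,z_i
\]
traverses all rungs of $x_i$ in their direction.
The first uses the forward links and stands for \emph{true}.
The second uses the backward links and stands for \emph{false}.

\emph{Clauses.}
Assign the five occurrences of $x_i$ to its gaps $3,6,9,12,15$.
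For a positive occurrence, subdivide the forward link of its gap by two nodes $y,y'$, named in the order of the corresponding route.
For a negative occurrence, do the same with the backward link.
We call the first and last edge of a subdivided link its \emph{attachments}.

Let a clause have the occurrence nodes $y_k,y_k'$ for $k=1,2,3$.
Create a marked edge $c\to c'$, two further nodes $g,g'$, and the edges
\[
cy_1,\quad cg,\quad gy_2,\quad gy_3,\qquad c'y_1',\quad c'g',\quad g'y_2',\quad g'y_3'.
\]
These ten nodes form the gadget of the clause, and only its six attachments leave it.

The resulting graph has maximum degree three.
It has $M=18\nu+\mu$ marked edges, so $16\le M\le12\mu$, and it has $38\nu+10\mu\le3M$ nodes.

\emph{Completeness.}
Concatenate the routes given by a satisfying assignment.
For each clause, choose one true literal.
The path uses the edge $yy'$ of that occurrence, and we replace this edge by the detour from $y$ through $c\to c'$ to $y'$, via $g$ and $g'$ if needed.
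The result is a tour.

\emph{Soundness.}
Let $C$ be a cycle of $H^+$, and call a variable \emph{intact} if $C$ contains all its rungs.
Fix an intact variable.
At each end of a rung, $C$ uses exactly one further edge.

The gaps without an occurrence come in the consecutive pairs $(1,2),(4,5),\dots,(16,17)$.
The cycle $C$ cannot use both links of such a gap, since they form a 4-cycle with the two adjacent rungs.
For a pair $(j,j+1)$, the four links are exactly the non-rung edges at $p_j$ and $q_j$.
Hence $C$ uses either just the two forward links or just the two backward links of the pair.
We call this the \emph{type} of the pair.

Now let gap $j$ carry a positive occurrence, so that its backward link $q_jp_{j-1}$ is an ordinary edge.
Looking at $p_{j-1}$, this edge is in $C$ if and only if the preceding pair has backward type.
Looking at $q_j$, it is in $C$ if and only if the following pair has backward type.
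So the two pairs have the same type.
If this type is backward, then $C$ contains $q_{j-1}p_{j-2}$ and $q_{j+1}p_j$, and therefore neither of the attachments $q_{j-1}y$ and $y'p_j$.
For a negative occurrence, the same argument applies with the order of the rungs reversed, which exchanges forward and backward.

Thus all pairs of an intact variable have one type.
Set the variable to true if this type is forward and to false otherwise, and set the remaining variables arbitrarily.
Suppose that a violated clause has three intact variables.
Then $C$ uses none of its six attachments.
As $C$ contains rungs, it is not contained in the clause gadget, so it misses the marked edge of that gadget.

Every violated clause can therefore be charged to a marked edge outside $C$: either its own, or a rung of one of its variables.
No edge is charged more than five times.
If the formula is far from satisfiable, $C$ thus misses at least $\eta_0\mu/5\ge\eta M$ marked edges.
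\end{proof}

\subsection{Amplifying the gap}

We use edge substitution as in~\cite{kmr}.
Let $H_1=H$.
To obtain $H_{d+1}$, take $H$ and replace each marked edge $p\to q$ by a fresh copy of $H_d$, joining $p$ to its first terminal and its second terminal to $q$.
The terminals of $H_{d+1}$ are those of $H$, and its marked edges are those of the copies.

\begin{lemma}\label{lem:power}
$H_d$ is a marked graph with $T=M^d$ marked edges and at most $6T$ nodes.
If the formula is satisfiable, $H_d$ has a tour.
If it is far from satisfiable, every cycle of $H_d^+$ contains at most $(1-\eta)^dT$ marked edges.
\end{lemma}

\begin{proof}
Substitution keeps the degrees in $H$ and raises those of the terminals of each copy to three.
The number of nodes is at most $3M(1+M+\dots+M^{d-1})\le6T$.
Substituting tours into a tour gives a tour.

For the last claim, put $m=(1-\eta)M\ge1$.
We prove the bound $m^d$ by induction, the case $d=1$ being Lemma~\ref{lem:base}.
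A cycle of $H_{d+1}^+$ that lies inside one copy has at most $m^d$ marked edges.
Each copy is attached by only two edges, so any other cycle either avoids it or crosses it once, along a path between its terminals.
Such a cycle projects to a cycle of $H^+$ and hence crosses at most $m$ copies.
Each crossing path closes to a cycle of $H_d^+$ and hence contains at most $m^d$ marked edges.
\end{proof}

\subsection{Constructing the flow}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $h=\lceil1/\gamma\rceil$ and $L=T^h$.
Obtain $\G$ from $H_d^+$ by replacing each marked edge $p\to q$ as follows.
Add nodes $p',q'$ and edges $pp'$ and $q'q$.
Add a path of $L$ edges oriented from $p'$ to $q'$, the \emph{long side}, and one edge oriented from $q'$ to $p'$, the \emph{short side}.
The two sides form an oriented \emph{ring}.

Let $\f$ be $1$ on all ring edges and $0$ elsewhere.
This flow is gradient-free, $\G$ is connected with maximum degree three, and
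\[
\|\f\|^2=T(L+1),\qquad T\le N\le T(L+7)\le2T^{h+1}.
\]

\emph{Yes case.}
Close a tour of $H_d$ by the edge between the terminals.
Let $\theta$ be the resulting cycle of $\G$ that takes every long side, and let $\theta'$ be the one that takes every short side.
They agree outside the rings, and $\theta'$ traverses the short sides against their orientation.
Hence
\[
\f=\bb_\theta-\bb_{\theta'},
\]
and these two cells have loss $0$.
The cycle $\theta'$ has at most $6T+2T$ nodes.
By \eqref{eq:loss}, the squared loss of $\theta$ alone is therefore at most $\|\bb_{\theta'}\|^2\le8T\le(8/L)\|\f\|^2$.
Since $2\gamma(h+1)\ge2$ and $T\ge16$, we have
\[
8N^{1-2\gamma}\le16\,T^{h-1}\le L.
\]
So the loss of $\theta$ is at most $N^{-1/2+\gamma}\|\f\|$.

\emph{No case.}
A cycle of $\G$ is either a ring or projects to a cycle of $H_d^+$.
By Lemma~\ref{lem:power}, and since $(1-\eta)^dT\ge1$, it uses edges of at most $(1-\eta)^dT$ rings.
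All vectors in $\Ima\B_2$ vanish on a ring that no cell meets.
Every complex with at most $K$ cells thus satisfies
\[
\loss(\CC,\f)^2\ge\left(1-Ke^{-\eta d}\right)\|\f\|^2.
\]
The No condition follows as soon as $K(N)^2\le e^{\eta d}$.

\emph{Choice of $d$.}
We have $\log N=\Theta(d\log M)$, and the construction takes time polynomial in $N$.
For (a), a constant $d$ suffices, and (F1) gives NP-hardness.

For (b), let $d=\lceil(\log M)^{1/\gamma}\rceil$.
Then $\log N=O(d^{1+\gamma})$, so $\log K=O(d^{1-\gamma^2})=o(d)$, and $N$ is quasi-polynomial in $M$.

For (c), fix any $\delta>0$ and let $d=\lceil M^\delta\rceil$.
Then $\log N/\log\log N=\Theta(d)$, so again $\log K=o(d)$, and $N=2^{O(M^\delta\log M)}$.

In both cases $K^2\le e^{\eta d}$ for all large $M$, and smaller formulas can be solved directly.
Under the reduction in (F1), $M$ is polynomial in the length of the original NP instance.
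A polynomial-time algorithm for the task therefore gives $\mathrm{NP}\subseteq\mathrm{QP}$ in case (b).
In case (c) it gives $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, because $\delta$ was arbitrary.
\end{proof}

\section{Hardness Proof for Series-Parallel Graphs}
\label{app:sp}

Fix a projection game of size $Q$ and value $1$.
By adding labels on which no map is defined, we may assume $\Sigma=\{1,\dots,Q\}$.

\subsection{Balancing the degrees}

Let $m_0$ be the number of edges of the game, and put $\kappa=2(1+\lfloor\log Q\rfloor)^2$.
On each side, group the non-isolated nodes by degree into the ranges $[2^i,2^{i+1})$.
There are at most $\kappa/2$ pairs of groups.
So some pair, with ranges $[D/2,D)$ on the left and $[D'/2,D')$ on the right, spans $m\ge2m_0/\kappa$ edges.

From now on, $(U,V,\mathcal{E})$ denotes the game induced by this pair.
It has value $1$, left degrees at most $D$, and right degrees at most $D'$.
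Counting edges in the original game gives
\begin{equation}\label{eq:balance}
D|U|\le2m_0\le\kappa m,\qquad D'|V|\le2m_0\le\kappa m.
\end{equation}
We set
\[
\Delta=DD',\qquad \ell=2Q+1,\qquad \tau=\frac{\ell\Delta}{8\kappa^2}.
\]
A set $W\subseteq U$ is \emph{heavy} if at least $m/2$ edges have their left end in $W$.

\subsection{The graph and its flows}

For a heavy set $W$, we build a graph $\G_W$ with one \emph{ladder} for every $u\in W$.
The ladder has two rails, namely paths $p_{u,1},\dots,p_{u,Q}$ and $q_{u,1},\dots,q_{u,Q}$.
For every label $a$, it has a separate oriented cycle $R_{u,a}$ of length $2\ell$, again called a ring.
One node of $R_{u,a}$ is joined to $p_{u,a}$, and the opposite node is joined to $q_{u,a}$.
The ring and these two edges form \emph{rung} $a$.
Finally, order $W$ cyclically and join $q_{u,1}$ to $p_{u',1}$, where $u'$ is the successor of $u$.

The graph has maximum degree three and $N=|W|(4Q^2+4Q)\le8Q^3$ nodes.
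The part of a ladder from rung $a$ onward is rung $a$ in parallel with the series composition of a rail edge, the part from rung $a+1$ onward, and another rail edge.
So each ladder is series-parallel with terminals $p_{u,1}$ and $q_{u,1}$.
The graph $\G_W$ is a series composition of ladders and edges, in parallel with one more edge, and is thus series-parallel too.

\begin{lemma}\label{lem:two}
Every cycle of $\G_W$ meets at most two rings of each ladder.
\end{lemma}

\begin{proof}
A cycle that meets a ring either equals it or crosses the whole rung.
Suppose that it crosses at least two rungs of a ladder, and let $a>a'$ be their two largest labels.
The rails beyond $a$ are dead ends, so the cycle follows both rails from $a$ down to $a'$.
These rail segments and the two crossings already form a cycle, which must be the entire cycle.
\end{proof}

Orient the ring edges along their rings, and let $\mathbf{r}_{u,a}$ be the boundary vector of $R_{u,a}$.
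These vectors are pairwise orthogonal and have squared norm $2\ell$.
The matrix $\F_W$ has one column for each $v\in V$ and $\sigma\in\Sigma$:
\begin{equation}\label{eq:flows}
\f_{v,\sigma}=\sum_{\substack{e=(u,v)\in\mathcal{E}\\u\in W}}\ \sum_{a:\,\pi_e(a)=\sigma}\mathbf{r}_{u,a}.
\end{equation}
These flows are gradient-free, with integer entries between $0$ and $Q\le N$.

\begin{lemma}\label{lem:complete}
If $W$ is heavy, some single cell of $\G_W$ has gain at least $\tau$ on $\F_W$.
\end{lemma}

\begin{proof}
Let $\alpha$ satisfy all edges.
Let $\theta$ run through all ladders, crossing ladder $u$ along the half of $R_{u,\alpha(u)}$ that is oriented in the direction of travel.
It uses at most $2(Q-1)+2+\ell+1=2\ell$ edges per ladder, including the edge to the next ladder.
Moreover, $\langle\bb_\theta,\mathbf{r}_{u,a}\rangle$ is $\ell$ if $a=\alpha(u)$ and $0$ otherwise.

Let $d_v$ be the number of edges between $v$ and $W$.
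Then $\langle\bb_\theta,\f_{v,\alpha(v)}\rangle=\ell d_v$ and $\sum_vd_v\ge m/2$.
By Cauchy--Schwarz and \eqref{eq:balance}, the gain of $\theta$ is
\[
\frac{\sum_{v,\sigma}\langle\bb_\theta,\f_{v,\sigma}\rangle^2}{\|\bb_\theta\|^2}
\ge\frac{\ell^2\sum_vd_v^2}{2\ell|U|}
\ge\frac{\ell m^2}{8|U||V|}\ge\tau.\qedhere
\]
\end{proof}

In particular $\|\F_W\|^2\ge\tau$.
By bisection, we can find in polynomial time a rational $\varepsilon_W>0$ with
\[
\|\F_W\|^2-\tau<\varepsilon_W^2\le\|\F_W\|^2-\tau/2.
\]
The instance $(\G_W,\F_W,\varepsilon_W)$ of \eqref{P1} has optimum exactly one, and every feasible complex has gain greater than $\tau/2$.

\subsection{Decoding a partial labeling}

Let $\alpha$ be a labeling of some left nodes.
For labeled $u,u'$, let $A^\alpha_{uu'}$ count the ordered pairs of edges $e=(u,v)$ and $e'=(u',v)$ with a common right end for which $\pi_e(\alpha(u))$ and $\pi_{e'}(\alpha(u'))$ are defined and equal.
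We allow $e=e'$.
The matrix $A^\alpha$ is symmetric and nonnegative, with row sums at most $\Delta$.
The entry $A^\alpha_{uu'}$ depends only on the labels of $u$ and $u'$.

The next lemma is a weighted form of the known bound on the spectral radius of a graph in terms of its degeneracy and maximum degree; see~\cite{hayes}.

\begin{lemma}\label{lem:core}
Let $A$ be a symmetric nonnegative matrix with row sums at most $\Delta$ and largest eigenvalue at least $\rho\Delta>0$.
Repeatedly delete an index whose row sum over the remaining indices is below $\rho^2\Delta/4$.
This process stops at a nonempty set $S$, and $\sum_{u,u'\in S}A_{uu'}\ge\rho^2\Delta|S|/4$.
\end{lemma}

\begin{proof}
Suppose that all indices are deleted, and order them by time of deletion.
Write $A=Z+Z^\top$ with $Z$ upper triangular.
Then $Z$ is nonnegative, its row sums are below $\rho^2\Delta/4$, and its column sums are at most $\Delta$.
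The spectral norm of a matrix is at most the geometric mean of its largest absolute row and column sums.
So $Z$ has spectral norm below $\rho\Delta/2$, which contradicts the assumption on $A$.
The final inequality is the stopping condition summed over $S$.
\end{proof}

\begin{lemma}\label{lem:decode}
Given a complex on $\G_W$ with $k$ cells and gain at least $\tau/2$ on $\F_W$, one can find in polynomial time a nonempty set $S\subseteq W$ and a labeling $\alpha$ of $S$ with
\[
\sum_{u,u'\in S}A^\alpha_{uu'}\ge\frac{\Delta|S|}{2^{14}\kappa^4k^4}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_u$ be the set of labels $a$ for which some cell meets $R_{u,a}$.
By Lemma~\ref{lem:two}, $|\Sigma_u|\le2k$.
Choose labelings $\alpha_1,\dots,\alpha_{2k}$ of $W$ such that every $a\in\Sigma_u$ equals $\alpha_i(u)$ for some $i$.
Let $\lambda$ be the largest eigenvalue of any of the matrices $A^{\alpha_i}$.
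We first bound $\lambda$ from below.

The gain is the sum of $\|\F_W^\top\mathbf{x}\|^2$ over an orthonormal basis of $\Ima\B_2$, which has at most $k$ elements.
So some unit vector $\mathbf{x}\in\Ima\B_2$ satisfies $\|\F_W^\top\mathbf{x}\|^2\ge\tau/(2k)$.
Put $y_{u,a}=\langle\mathbf{x},\mathbf{r}_{u,a}\rangle$.
Then $y_{u,a}=0$ unless $a\in\Sigma_u$, and $\|y\|^2\le2\ell$ by Bessel's inequality.
By \eqref{eq:flows}, $\F_W^\top\mathbf{x}=Py$ for the linear map
\[
(Py)_{v,\sigma}=\sum_{\substack{e=(u,v)\in\mathcal{E}\\u\in W}}\ \sum_{a:\,\pi_e(a)=\sigma}y_{u,a}.
\]

Split $y=\sum_{i=1}^{2k}y^{(i)}$ into vectors with disjoint supports, where $y^{(i)}$ is supported on the pairs $(u,\alpha_i(u))$.
Define $z^{(i)}\in\mathbb{R}^W$ by $z^{(i)}_u=y^{(i)}_{u,\alpha_i(u)}$.
Expanding the square gives $\|Py^{(i)}\|^2=(z^{(i)})^\top A^{\alpha_i}z^{(i)}$.
Hence
\[
\frac{\tau}{2k}\le\|Py\|^2\le2k\sum_{i=1}^{2k}\|Py^{(i)}\|^2\le2k\lambda\|y\|^2\le4k\ell\lambda.
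\]
Thus $\lambda\ge\tau/(8k^2\ell)=\rho\Delta$ with $\rho=1/(64\kappa^2k^2)$.

Now run the deletion process of Lemma~\ref{lem:core} with this $\rho$ on each $A^{\alpha_i}$.
At least one run ends with a nonempty set $S$, and we return it with the restriction of $\alpha_i$.
The vector $\mathbf{x}$ is needed only in the analysis.
\end{proof}

\subsection{Combining the partial labelings}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Write $K_*=K(8Q^3)$ and start with $W=U$.
While $W$ is heavy, run the assumed algorithm on $(\G_W,\F_W,\varepsilon_W)$.
It returns at most $K_*$ cells with gain greater than $\tau/2$.
Apply Lemma~\ref{lem:decode}, fix the labels of the resulting set $S$, and remove $S$ from $W$.
The instances do not depend on the labels fixed earlier, so Lemma~\ref{lem:complete} applies in every round.
There are at most $|U|$ rounds.

At the end, the removed nodes are incident to more than $m/2$ edges, so there are more than $m/(2D)$ of them.
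Extend their labels arbitrarily to a labeling $\alpha$ of $U$.
Let $t_{v,\sigma}$ count the edges $e=(u,v)$ with $\pi_e(\alpha(u))=\sigma$.
The removed sets are disjoint and $A^\alpha$ is nonnegative, so
\[
\sum_{v,\sigma}t_{v,\sigma}^2=\sum_{u,u'\in U}A^\alpha_{uu'}
\ge\frac{\Delta}{2^{14}\kappa^4K_*^4}\cdot\frac{m}{2D}
=\frac{D'm}{2^{15}\kappa^4K_*^4}.
\]
Give each $v\in V$ a label $\sigma$ that maximizes $t_{v,\sigma}$.
Since $\sum_\sigma t_{v,\sigma}\le D'$, the number of satisfied edges is
\[
\sum_v\max_\sigma t_{v,\sigma}\ge\frac1{D'}\sum_{v,\sigma}t_{v,\sigma}^2
\ge\frac{m}{2^{15}\kappa^4K_*^4}\ge\frac{m_0}{2^{14}\kappa^5K_*^4}.
\]
Extend the labeling arbitrarily to the original game, replacing any added label by an original one. No satisfied edge is lost.
As $\kappa=O((\log Q)^2)$, this proves \eqref{eq:transfer}.

To decide a gap problem for projection games, run this procedure with a polynomial time limit and evaluate the labeling it returns.
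Reject if any step fails.
This distinguishes value $1$ from any value below the bound \eqref{eq:transfer}.

For (a), that bound is $\Omega((\log Q)^{-4c-10})$, and we apply (F2) with exponent $4c+11$.
For (d), take $c=\beta/13$.
The bound is then $\Omega(Q^{-12\beta/13}(\log Q)^{-10})$, which exceeds $Q^{-\beta}$ for large $Q$.

For (b) and (c), take a formula from (F1) with $\mu$ clauses and form its clause--variable game.
Its left nodes are the clauses, labeled by their satisfying assignments, and each edge projects to one variable of the clause.
The value is $1$ for a satisfiable formula and at most $1-\eta_0/3$ for a formula that is far from satisfiable.
By (F3), its $d$-fold repetition has value $1$ or $e^{-\Omega(d)}$, respectively, and $\log Q=\Theta(d\log\mu)$.

Choose $d=\lceil(\log\mu)^{1/\gamma}\rceil$ for (b), and $d=\lceil\mu^\delta\rceil$ with arbitrary $\delta>0$ for (c).
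The calculation at the end of Appendix~\ref{app:gap} gives $\log K_*=o(d)$ in both cases, and also $\log\log Q=o(d)$.
So the bound \eqref{eq:transfer} is $e^{-o(d)}$, and the two values are distinguished for large $\mu$.
The running time is $Q^{O(1)}$, which is quasi-polynomial in case (b) and $2^{O(\mu^\delta\log\mu)}$ in case (c).
\end{proof}

\end{document}
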